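# Deterministic adaptive stepsizes for nonconvex multiobjective composite optimization with an unknown Hölder exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hoai, Khanh and Yao proved an eventual $\mathcal O(1/\sqrt K)$ rate for an adaptive multiobjective proximal gradient method, assuming that every differentiable term is *Quacavex* and has a Lipschitz gradient. We add two safeguards to their method. The resulting algorithm is deterministic, solves one subproblem per iteration, and uses neither a line search nor values of the differentiable terms. For its rate, it suffices that one unknown weighted sum of the objectives is bounded below and that the differentiable part of this sum has a $\nu$-Hölder gradient, with $\nu\in(0,1]$ unknown. The least residual in $K$ iterations is then $\mathcal O(1/\sqrt K)$ if $\nu=1$. If $\nu<1$, it is $\mathcal O(K^{-1/a(\nu)})$ up to logarithms, where $a(\nu)=1+1/\nu+\ln(1/\nu)$. If all gradients are Lipschitz, every cluster point is Pareto stationary without Quacavexity. We also prove a converse. Any deterministic, gradient-only stepsize rule without restarts that has complexity exponent $2$ at $\nu=1$, and a finite exponent at every $\nu$, is matched at all $\nu$ simultaneously by our algorithm with a suitable design function. For such rules the term $\ln(1/\nu)$ is asymptotically sharp as $\nu\to0$.

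*Keywords:* nonconvex multiobjective programming, proximal gradient method, adaptive stepsizes, Hölder continuous gradient, lower complexity bounds

## 1. Introduction

Many models in robust optimization and machine learning involve several conflicting criteria, each made of a differentiable term and a convex regularizer. They lead to the problem

$$\min_{x\in\mathbb R^n}F(x)=(F_1(x),\dots,F_m(x)),\qquad F_j=G_j+H_j,\tag{P}$$

which we study under the following standing assumption.

**Assumption 1.** Each $G_j:\mathbb R^n\to\mathbb R$ is continuously differentiable, each $H_j:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex, and $\operatorname{dom}F=\bigcap_j\operatorname{dom}H_j\neq\emptyset$.

Tanabe, Fukuda and Yamashita [2, 3] introduced the proximal gradient method for (P) and obtained the nonconvex rate $\mathcal O(1/\sqrt K)$ for Lipschitz gradients. Hölder gradients were treated by Pinheiro and Grapiglia [4], Amaral et al. [5], and Miyazaki, Ito and Yagishita [6]. Their methods backtrack on function values. They reach a residual $\varepsilon$ in $\mathcal O(\varepsilon^{-(1+1/\nu_{\min})})$ iterations, where $\nu_{\min}$ is the worst Hölder exponent among the objectives. Jiang [7] removed the line search for smooth problems with Lipschitz gradients, but still uses function values.

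Function values can be avoided by AdaGrad-type stepsizes. De Santis, Eichfelder and Porcelli [8] proved the rate $\mathcal O(1/\sqrt K)$ for such a method when $H_j=0$ and the gradients are Lipschitz. They also report independent work by Gonçalves, Grapiglia and Melo. Wang and Yurtsever [9] treat composite problems with one objective.

For the full problem (P), Hoai, Khanh and Yao [1] proposed the algorithms AMPG$\ell$, $\ell=1,2$, which choose the stepsize by a secant test. Their main nonconvex result [1, Theorem 4.4] assumes that one objective is bounded below and that every $G_j$ is Quacavex with a Lipschitz gradient. Here *Quacavex* means that $s\mapsto\langle\nabla G_j(u+s(v-u)),v-u\rangle$ is quasiconvex on $[0,1]$ for all $u,v\in\operatorname{dom}F$. The conclusions are eventual descent, stationarity of cluster points, and an $\mathcal O(1/\sqrt K)$ rate from an unspecified iteration. Quacavexity cannot be dropped unless the algorithm is changed (Remark 3.4).

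**Main contributions.** We safeguard AMPG$\ell$ without adding gradient evaluations or subproblems, and prove the following.

1. *A rate without Quacavexity or Lipschitz gradients* (Theorem 4.3). Suppose that some weighted sum of the objectives is bounded below and its differentiable part has a $\nu$-Hölder gradient. Neither the weights nor $\nu$ need be known. The complexity, counted from the first iteration, is $\mathcal O(\varepsilon^{-2})$ for $\nu=1$. For $\nu<1$ it is $\mathcal O(\varepsilon^{-(1+1/\nu+\ln(1/\nu))})$ up to logarithms. The exponent of the method in [8] is at least $2/\nu$, which is larger for every $\nu<1$ (Remark 6.4).

2. *The remaining conclusions of* [1] (Theorems 4.4 and 5.1). If all gradients are Lipschitz and one objective is bounded below, then the residuals are square summable and all cluster points are stationary. Eventual descent needs either Quacavexity, or twice continuous differentiability together with bounded iterates. The convex and strongly convex rates of [1] are preserved.

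3. *A matching lower bound* (Theorem 6.2). Our algorithm depends on a design function $b$. As $b$ varies, it attains every finite profile of complexity exponents that is available to a deterministic gradient-only stepsize rule with exponent $2$ at $\nu=1$.

The lower bound concerns rules that follow a single trajectory. With auxiliary restarted runs we obtain the exponent $1+1/\nu$ (Proposition 4.5). This is the exponent of [4–6], but it needs no values of the $G_j$, and $\nu$ may come from the smoothest weighted sum that is bounded below. Unlike [6], we do not guarantee that every objective decreases at every step.

One of our safeguards is a form of the WNGrad stepsize of Wu, Ward and Bottou [10], and its use for $\nu=1$ is close to the arguments in [8, 9]. The new ingredients are the second safeguard, which limits the step length for all Hölder exponents at once, and the matching lower bound. The latter answers all queries with the same derivative, a device used in [11, 12]. A comparable trade-off between rates at different smoothness levels is known in bandit problems [13].

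**Organization of the paper.** Section 2 collects preliminaries and Section 3 states the algorithm. Section 4 treats the nonconvex case, and Section 5 the convex and strongly convex cases. Section 6 proves the lower bound, and Section 7 gives concluding remarks.

## 2. Preliminaries

Inequalities between vectors are componentwise. A point $x\in\operatorname{dom}F$ is *weakly Pareto optimal* if no $y$ satisfies $F(y)<F(x)$. It is *Pareto optimal* if $F(y)\le F(x)$ implies $F(y)=F(x)$, and *Pareto stationary* if $\max_jF_j'(x;d)\ge0$ for all $d$.

For $x\in\operatorname{dom}F$ and $t>0$, put

$$\psi_x(u)=\max_j\{\langle\nabla G_j(x),u-x\rangle+H_j(u)-H_j(x)\}.$$

Let $\rho(x,t)$ and $\theta(x,t)$ be the minimizer and the minimum of $\psi_x(u)+\|u-x\|^2/(2t)$.

**Lemma 2.1** ([2, Lemmas 2.2 and 3.2]). *We have $\theta(x,t)\le0$, with equality exactly when $x$ is Pareto stationary. A stationary point is weakly Pareto optimal if all $F_j$ are convex, and Pareto optimal if they are strictly convex.*

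We measure stationarity by the *residual*

$$r(x,t)=\sqrt{-\psi_x(\rho(x,t))/t}.$$

When all $H_j=0$, this is the least norm of a convex combination of the gradients. In general it controls the measures used in [1] and [6].

**Lemma 2.2.** *Let $x\in\operatorname{dom}F$, $z=\rho(x,t)$ and $r=r(x,t)$.*

*(i) $\psi_x(u)\ge\psi_x(z)+\langle x-z,u-z\rangle/t$ for all $u$, and $\|z-x\|\le tr$.*

*(ii) $|\theta(x,s)|\le sr^2$ for all $s\ge t$.*

*(iii) If $x^k\to\bar x$ within $\operatorname{dom}F$, $t_k\le T$ and $r(x^k,t_k)\to0$, then $\bar x$ is Pareto stationary.*

*Proof.* (i) The first inequality is the optimality condition $(x-z)/t\in\partial\psi_x(z)$. Taking $u=x$ gives the second.

(ii) Let $e=\|z-x\|/t\le r$. By (i), $\psi_x(u)\ge-t(r^2-e^2)-e\|u-x\|$. Hence $-\theta(x,s)\le t(r^2-e^2)+se^2/2\le sr^2$.

(iii) The function $\theta(\cdot,T)$ is an infimum of upper semicontinuous functions on $\operatorname{dom}F$. So (ii) gives $\theta(\bar x,T)\ge\limsup_k\theta(x^k,T)=0$. □

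**Lemma 2.3** ([14]). *Let $U\ne\emptyset$. Suppose that for each $y\in U$ there is a summable sequence $e_k\ge0$ with $\|x^{k+1}-y\|^2\le\|x^k-y\|^2+e_k$. Then $\{x^k\}$ is bounded, and it converges if it has a cluster point in $U$.*

## 3. A safeguarded adaptive proximal gradient algorithm

Following [1], define

$$B_1(x,y)=\max_j|\langle\nabla G_j(x)-\nabla G_j(y),x-y\rangle|,\qquad B_2(x,y)=\|x-y\|\max_j\|\nabla G_j(x)-\nabla G_j(y)\|.$$

**Definition 3.1.** A *design function* is a function $b:(0,1]\to[0,\infty)$ with $b(1)=0$ and $b(\mu)\ge1-\mu$ for all $\mu$. We associate with it

$$\chi_b(\nu)=\sup_{0<\mu\le1}\frac{1+b(\nu)-b(\mu)}{\mu},\qquad a_b(\nu)=1+b(\nu)+\chi_b(\nu).$$

The definition, with the particular choices $\mu=\nu$ and $\mu=1$, gives

$$1+b(\nu)\le b(\mu)+\mu\chi_b(\nu),\qquad \chi_b(\nu)\ge\max\{1/\nu,\,1+b(\nu)\}.\tag{3.1}$$

Moreover $a_b(\nu)\ge a_b(1)=2$. Our default choice is $b(\mu)=\ln(1/\mu)$. Since $1+\ln(\mu/\nu)\le\mu/\nu$, it gives $\chi_b(\nu)=1/\nu$ and

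$$a_b(\nu)=1+\frac1\nu+\ln\frac1\nu .\tag{3.2}$$

Throughout, $\gamma_k=\ln(k+2)$.

---

**Algorithm 3.1** (Safeguarded AMPG$\ell$)

**Step 0.** Choose $\ell\in\{1,2\}$, $x^0\in\operatorname{dom}F$, $\tau_0,T>0$, $0<c_1<c_0<2$, a summable sequence $\xi_k\ge0$, and a design function $b$. Set $Q_0=0$, $R_0=1$ and $k=0$.

**Step 1.** Call iteration $k$ *late* if $kR_k^2>1$. If it is not late, set

$$t_k=\min\Big\{\tau_k,\frac{T}{1+Q_k}\Big\},\qquad\delta_k=1.$$

If it is late, set

$$t_k=\frac{T}{1+Q_k},\qquad\delta_k=\inf_{0<\mu\le1}\Big(\frac{\gamma_k^{1/\mu}R_k^{-b(\mu)}}{k}\Big)^{1/(1+\mu)}.\tag{3.3}$$

**Step 2.** Compute $z^k=\rho(x^k,t_k)$ and $r_k=r(x^k,t_k)$. Put $h_k=\min\{t_kr_k,\delta_k\}$ and $\alpha_k=h_k/(t_kr_k)$, with $\alpha_k=1$ if $r_k=0$. Set

$$x^{k+1}=x^k+\alpha_k(z^k-x^k),\qquad Q_{k+1}=Q_k+h_kr_k,\qquad R_{k+1}=\min\{R_k,r_k\}.$$

**Step 3.** If $\tau_kB_\ell(x^{k+1},x^k)>c_0\|x^{k+1}-x^k\|^2$, set $\tau_{k+1}=c_1\|x^{k+1}-x^k\|^2/B_\ell(x^{k+1},x^k)$. Otherwise set $\tau_{k+1}=(1+\xi_k)\tau_k$. Increase $k$ by one and return to Step 1.

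---

Step 3 is the rule of [1], and AMPG$\ell$ corresponds to taking $t_k=\tau_k$ and $\alpha_k=1$ throughout. The quantity $Q_k$ is the total decrease predicted by the models, and

$$R_K=\min\{1,r_0,\dots,r_{K-1}\}.$$

Thus an iteration is late when the best residual lags behind $1/\sqrt k$. If $r_k=0$, then $x^k$ is stationary and the iterates remain there.

All iterates lie in $\operatorname{dom}F$. Lemma 2.2(i) and the convexity of $\psi_{x^k}$ give

$$\|x^{k+1}-x^k\|\le h_k,\qquad\psi_{x^k}(x^{k+1})\le-h_kr_k.\tag{3.4}$$

**Lemma 3.2.** *We have $h_k\le1$ for all $k$, and $\sum_{k<K}h_k^2\le(1+T)\ln(1+Q_K)$ for all $K$.*

*Proof.* A late iteration has $k\ge2$, so $\delta_k\le(\gamma_k/k)^{1/2}<1$. Hence $h_k\le1$ always. Put $v=h_kr_k/(1+Q_k)$. Then $h_k^2\le t_kh_kr_k\le Tv$, and

$$h_k^2\le\min\{1,Tv\}\le(1+T)\frac{v}{1+v}\le(1+T)\ln\frac{1+Q_{k+1}}{1+Q_k}.$$

Summation over $k$ finishes the proof. □

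The next lemma is essentially [1, Lemmas 3.3 and 3.4].

**Lemma 3.3.** *If all $\nabla G_j$ are $L$-Lipschitz on $\operatorname{dom}F$, then $\tau_k\ge\min\{\tau_0,c_1/L\}$ for all $k$, and $\tau_kB_\ell(x^{k+1},x^k)\le c_0\|x^{k+1}-x^k\|^2$ for all large $k$.*

*Proof.* The lower bound follows by induction from $B_\ell(x,y)\le L\|x-y\|^2$. After $i$ reductions in Step 3 we have $\tau_k\le\tau_0(c_1/c_0)^i\prod_{l\ge0}(1+\xi_l)$. So there are only finitely many reductions. □

**Remark 3.4.** Some modification of AMPG$\ell$ is necessary. Let $y_0=0$, $y_{k+1}=y_k+\tau_0\prod_{i<k}(1+\xi_i)$, and $Z=(-\infty,0]\cup\{y_k:k\ge0\}$. Define $f$ by $f'(x)=-1+(4/\tau_0)\operatorname{dist}(x,Z)$. Over a gap of length $h\ge\tau_0$, $f$ changes by $h^2/\tau_0-h\ge0$. The gaps are bounded, so $f$ is bounded below, and $f'$ is Lipschitz. Yet AMPG$\ell$, started at $0$ with $G_j=f$ and $H_j=0$, visits exactly the points $y_k$, where $f'=-1$.

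## 4. Convergence of Algorithm 3.1 in the nonconvex case

For $\lambda$ in the unit simplex of $\mathbb R^m$, write $F_\lambda=\sum_j\lambda_jF_j$ and $G_\lambda=\sum_j\lambda_jG_j$ on $\operatorname{dom}F$.

**Assumption 2.** There are $\nu\in(0,1]$, $M>0$ and a nonempty subset $W$ of the unit simplex such that:

(i) $G_\lambda(y)\le G_\lambda(x)+\langle\nabla G_\lambda(x),y-x\rangle+M\|y-x\|^{1+\nu}$ for all $\lambda\in W$ and $x,y\in\operatorname{dom}F$;

(ii) $\Delta:=\sup_{y\in\operatorname{dom}F}\inf_{\lambda\in W}\{F_\lambda(x^0)-F_\lambda(y)\}<\infty$.

The algorithm uses none of $\nu$, $M$, $W$ and $\Delta$.

**Example 4.1.** (i) If one $F_\lambda$ is bounded below and $\nabla G_\lambda$ is $\nu$-Hölder, take $W=\{\lambda\}$. Nothing beyond Assumption 1 is required of the individual objectives. This covers the setting of [1, Theorem 4.4], with $\nu=1$.

(ii) If all $\nabla G_j$ are $\nu$-Hölder, one may take the whole simplex. Then $\Delta$ is the merit value

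$$u_0(x^0)=\sup_{y\in\operatorname{dom}F}\min_j\{F_j(x^0)-F_j(y)\},$$

which also appears in the bound of [6]. It is finite whenever one objective is bounded below.

In this section, put $p=0$ if $\nu=1$ and $p=1+1/\nu$ if $\nu<1$. The constants $C,C_0,C_1,C_2,K_0$ depend only on $\nu,M,\Delta,T$ and $b$.

**Lemma 4.2.** *Under Assumptions 1 and 2,*

$$Q_K\le\Delta+M\sum_{k<K}h_k^{1+\nu}.\tag{4.1}$$

*Moreover, there is $C_0\ge1$ such that:*

*(i) if $\nu=1$, then $1+Q_K\le C_0$ for all $K$;*

*(ii) for any $\nu$, if $K\ge1$ and $R_K>\eta>0$, then $1+Q_K\le C_0\,\eta^{-b(\nu)}\gamma_K^p$.*

*Proof.* For $\lambda\in W$, Assumption 2(i) and (3.4) yield

$$F_\lambda(x^{k+1})\le F_\lambda(x^k)-h_kr_k+Mh_k^{1+\nu}.\tag{4.2}$$

Summing and taking the infimum over $\lambda\in W$ gives (4.1).

If $\nu=1$, Lemma 3.2 turns (4.1) into $Q_K\le\Delta+M(1+T)\ln(1+Q_K)$. This bounds $Q_K$, and proves both (i) and (ii) in this case.

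Let $\nu<1$ and $R_K>\eta$. For late iterations, take $\mu=\nu$ in (3.3) to get

$$\sum_{k<K,\ k\text{ late}}h_k^{1+\nu}\le\eta^{-b(\nu)}\gamma_K^{1/\nu}\sum_{2\le k<K}\frac1k\le\eta^{-b(\nu)}\gamma_K^{p}.$$

Every other index $k<K$ satisfies $k<\eta^{-2}$, so there are at most $2\eta^{-2}$ of them. By Lemma 3.2 and the inequality $h^{1+\nu}\le\eta^{1+\nu}+\eta^{\nu-1}h^2$, their contribution is at most

$$\eta^{\nu-1}\big(2+(1+T)\ln(1+Q_K)\big).$$

Here $\eta^{\nu-1}\le\eta^{-b(\nu)}$. Also, (4.1) and $h_k\le1$ give $\ln(1+Q_K)\le\ln(1+\Delta+M)+\gamma_K$. Substitution into (4.1) proves (ii). □

**Theorem 4.3.** *Suppose that Assumptions 1 and 2 hold and that $a:=a_b(\nu)<\infty$. Then Algorithm 3.1 satisfies*

$$\min\{1,r_0,\dots,r_{K-1}\}\le C\Big(\frac{\gamma_K^{\,p(p+2)}}{K}\Big)^{1/a}\qquad\text{for all }K\ge1.$$

*For $\nu=1$ the right-hand side is $C/\sqrt K$. For $b(\mu)=\ln(1/\mu)$ the bound applies to every $\nu\in(0,1]$, with $a=1+1/\nu+\ln(1/\nu)$.*

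*Proof.* Write $\beta=b(\nu)$ and $\chi=\chi_b(\nu)$, and set

$$C_1=2^{1+\beta+p}C_0,\qquad C_2=(1+1/T)(2C_1)^{p+2},\qquad E(K)=\big(C_2\gamma_K^{p(p+2)}/K\big)^{1/a}.$$

Choose $K_0\ge1$ such that $\gamma_K\ge2C_1$ and $E(K)\le1$ for all $K\ge K_0$.

**Part 1.** We claim that

$$R_{2K}\le\tfrac12\max\{R_K,E(K)\}\qquad\text{for }K\ge K_0.\tag{4.3}$$

Let $u=\max\{R_K,E(K)\}\le1$, and suppose that $R_{2K}>u/2$. Put

$$\Lambda=C_1\gamma_K^p,\qquad s=Ku^a,\qquad h=\frac{\Lambda u^{-1-\beta}}K=\frac{\Lambda u^\chi}s .$$

Since $u\ge E(K)$,

$$s\ge(1+1/T)(2\Lambda)^{p+2}\ge\max\{4,\ \Lambda^2/T,\ \Lambda(2\Lambda)^{p+1}\}.\tag{4.4}$$

Lemma 4.2(ii) with $\eta=u/2$, together with $\gamma_{2K}\le2\gamma_K$, gives

$$1+Q_{2K}\le\tfrac12\Lambda u^{-\beta}.\tag{4.5}$$

Fix $k$ with $K\le k<2K$. Then $r_k>u/2$ and $u/2<R_k\le u$. The iteration is late, because $kR_k^2>Ku^2/4\ge s/4\ge1$. We show that $h_k\ge h$.

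First, by (4.5), (4.4) and $\chi\ge1+\beta$,

$$t_kr_k\ge\frac{Tu^{1+\beta}}\Lambda\ge\frac{\Lambda u^\chi}s=h.$$

Second, for every $\mu\in(0,1]$, (3.1) and (4.4) give

$$kh^{1+\mu}\le2Kh\cdot h^\mu=2\Lambda\Big(\frac\Lambda s\Big)^\mu u^{-(1+\beta-\mu\chi)}\le(2\Lambda)^{1-\mu(p+1)}R_k^{-b(\mu)}.$$

If $\mu(p+1)\ge1$, the factor $(2\Lambda)^{1-\mu(p+1)}$ is at most $1$. Otherwise it is at most $2\Lambda\le\gamma_K^{p+1}$, and $p+1<1/\mu$. In both cases it is at most $\gamma_k^{1/\mu}$. By (3.3), $\delta_k\ge h$.

Thus $h_kr_k\ge hu/2$ for all $K$ of these indices. It follows that $Q_{2K}\ge Khu/2=\frac12\Lambda u^{-\beta}$, which contradicts (4.5). This proves (4.3).

**Part 2.** Since $E(2K)\ge E(K)/2$, inequality (4.3) gives

$$\frac{R_{2K}}{E(2K)}\le\max\Big\{\frac{R_K}{E(K)},1\Big\}\qquad\text{for }K\ge K_0.$$

By induction, $R_K\le E(K)/E(K_0)$ for $K=2^iK_0$, $i\ge0$. As $R_K$ is nonincreasing and at most $1$, the bound extends to all $K\ge1$ with a larger constant. □

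We next show that for Lipschitz gradients the step length is eventually never limited, and the other conclusions of [1, Theorem 4.4] follow.

**Theorem 4.4.** *Suppose that Assumption 1 holds, all $\nabla G_j$ are $L$-Lipschitz on $\operatorname{dom}F$, and $u_0(x^0)<\infty$. Then:*

*(i) Only finitely many iterations are late, $t_{\min}:=\inf_kt_k>0$, and $x^{k+1}=\rho(x^k,t_k)$ for all large $k$.*

*(ii) The series $\sum r_k^2$, $\sum\|x^{k+1}-x^k\|^2$ and $\sum|\theta(x^k,t_k)|$ converge.*

*(iii) Every cluster point of $\{x^k\}$ is Pareto stationary.*

*(iv) Fix $j$. Suppose that either $G_j$ is Quacavex and $c_0<1$, or $G_j$ is twice continuously differentiable and $\{x^k\}$ is bounded. Then, for all large $k$, $F_j(x^{k+1})<F_j(x^k)$ unless $x^k$ is Pareto stationary.*

*Proof.* Assumption 2 holds with $\nu=1$, $M=L/2$ and $W$ the whole simplex.

(i), (ii) By Lemma 4.2(i), $\sum h_kr_k<\infty$. Together with Lemma 3.3, this gives $t_{\min}>0$. By Theorem 4.3, $kR_k^2\le C^2$ for some $C\ge1$. In a late iteration, the inequality $b(\mu)\ge1-\mu$ yields

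$$\gamma_k^{1/\mu}R_k^{-b(\mu)}/k\ \ge\ R_k^{1+\mu}/C^2\ \ge\ (R_k/C^2)^{1+\mu}.$$

So $\delta_k\ge R_k/C^2$, and this also holds when $\delta_k=1$. Consequently

$$h_kr_k\ge\min\{t_{\min},C^{-2}\}\,R_{k+1}^2\qquad\text{for all }k.$$

The nonincreasing sequence $R_k^2$ is therefore summable, which implies $kR_k^2\to0$. Hence only finitely many iterations are late.

For large $k$ we now have $h_kr_k=r_k\min\{t_kr_k,1\}$. This forces $r_k\to0$, and so $\alpha_k=1$ eventually. Thus $\sum t_kr_k^2<\infty$, and Lemma 2.2 gives (ii).

(iii) By (4.2) and Lemma 3.2, each sequence $F_j(x^k)$ is bounded above. Lower semicontinuity places every cluster point in $\operatorname{dom}F$, so Lemma 2.2(iii) applies.

(iv) Let $d^k=x^{k+1}-x^k$ and $e_k=G_j(x^{k+1})-G_j(x^k)-\langle\nabla G_j(x^k),d^k\rangle$. For large $k$ we have $t_k\le\tau_k$, so (i) and Lemma 3.3 give

$$F_j(x^{k+1})-F_j(x^k)\le-t_kr_k^2+e_k,\qquad B_\ell(x^{k+1},x^k)\le\frac{c_0\|d^k\|^2}{t_k}\le c_0t_kr_k^2.\tag{4.6}$$

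If $G_j$ is Quacavex, then, as in [1, Lemma 4.3],

$$e_k=\int_0^1\langle\nabla G_j(x^k+sd^k)-\nabla G_j(x^k),d^k\rangle\,ds\le B_\ell(x^{k+1},x^k),\tag{4.7}$$

because the integrand is at most the larger of its endpoint values.

In the second case, $\nabla^2G_j$ is uniformly continuous on bounded sets and $d^k\to0$. Hence

$$e_k=\tfrac12\langle\nabla G_j(x^{k+1})-\nabla G_j(x^k),d^k\rangle+o(\|d^k\|^2)\le\big(c_0/2+o(1)\big)t_kr_k^2 .$$

In either case $F_j$ eventually decreases by a fixed positive multiple of $t_kr_k^2$. Finally, $r_k=0$ only at a stationary point. □

A smaller exponent is available if one may also work away from the main trajectory. For $D>0$ and an integer $J\ge1$, a *$(D,J)$-run* starts from $x^0$ and performs $J$ steps as in Step 2. It uses $t=T$ and $\delta=D/(Jr)$, where $r$ is its current residual, and it stays in place if $r=0$. The *auxiliary process* is a standard doubling scheme: in round $s=0,1,\dots$ it performs the $(2^i,2^{s-i})$-runs for $i=0,\dots,s$.

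**Proposition 4.5.** *Let Assumptions 1 and 2 hold. At each late iteration of Algorithm 3.1, perform also one step of the auxiliary process, without altering the main iteration. Let $\widehat R_K$ be the minimum of $1$ and all residuals computed during the first $K$ iterations. Then $\widehat R_K\le CK^{-\nu/(1+\nu)}$ for all $K\ge1$.*

*Proof.* Inequality (4.1) uses only (3.4) and Assumption 2, so it holds for every run. Fix the least $i\ge0$ with $D=2^i\ge2\Delta$. Suppose all residuals of a $(D,J)$-run exceed some $\varepsilon\ge\sqrt{D/(JT)}$. Then each step has $h=D/(Jr)$, and (4.1) gives $D\le\Delta+MJ(D/(J\varepsilon))^{1+\nu}$. Hence the least residual of the run is at most

$$\max\Big\{\sqrt{D/(JT)},\ (2M)^{1/(1+\nu)}(D/J)^{\nu/(1+\nu)}\Big\}.$$

Rounds $0,\dots,s$ take fewer than $2^{s+2}$ steps. So after $K\ge4D$ auxiliary steps, a $(D,J)$-run with $J\ge K/(8D)$ is complete.

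If all iterations in $[K,2K)$ are late, this gives $\widehat R_{2K}=\mathcal O(K^{-\nu/(1+\nu)})$. Otherwise $\widehat R_{2K}\le K^{-1/2}$, which is no larger in order. Monotonicity of $\widehat R_K$ completes the proof. □

Under the hypotheses of Theorem 4.4, only finitely many auxiliary steps are taken.

## 5. The convex and strongly convex cases

The safeguards preserve the rates of [1, Theorems 5.4 and 6.2]. We use the same completeness assumption and the same quasi-Fejér argument.

**Assumption 3.** Each $G_j$ is convex, with a Lipschitz gradient on $\operatorname{dom}F$. Whenever $y^k\in\operatorname{dom}F$ and $F(y^k)$ is nonincreasing, some $y\in\operatorname{dom}F$ satisfies $F(y)\le F(y^k)$ for all $k$.

**Theorem 5.1.** *Let Assumptions 1 and 3 hold and let $c_0<1$.*

*(i) The iterates converge to a weakly Pareto optimal point $x^*$, and $\min_j\{F_j(x^K)-F_j(x^*)\}=\mathcal O(1/K)$.*

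*(ii) If all $G_j$ are $\sigma$-strongly convex with $\sigma>0$, and $c_0\le1/2$, then $x^*$ is Pareto optimal and $\|x^{k+1}-x^*\|^2\le(1-\sigma t_{\min})\|x^k-x^*\|^2$ for all large $k$.*

*Proof.* If $u_0(x^0)$ were infinite, all objectives would decrease to $-\infty$ along some sequence, contrary to Assumption 3. So Theorem 4.4 applies. Convex functions are Quacavex. Hence there is $\hat k$ from which $x^{k+1}=z^k$, inequalities (4.6) and (4.7) hold for all $j$, and $F(x^k)$ is nonincreasing.

The set $U=\{y:F(y)\le F(x^k)\text{ for all }k\ge\hat k\}$ is nonempty. For $y\in U$ and $k\ge\hat k$, let $g_k(y)=\min_j\{F_j(x^k)-F_j(y)\}\ge0$. Take $\sigma=0$ in case (i). Lemma 2.2(i), convexity, and (4.6)–(4.7) give, respectively,

$$\begin{aligned}
\|x^{k+1}-y\|^2&\le\|x^k-y\|^2+2t_k\big(\psi_{x^k}(y)+t_kr_k^2\big)-\|d^k\|^2,\\
\psi_{x^k}(y)&\le-g_k(y)-\tfrac\sigma2\|x^k-y\|^2,\\
g_{k+1}(y)&\le g_k(y)-t_kr_k^2+c_0\|d^k\|^2/t_k .
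\end{aligned}$$

Combining these inequalities,

$$\|x^{k+1}-y\|^2\le(1-\sigma t_k)\|x^k-y\|^2-2t_kg_{k+1}(y)+(2c_0-1)\|d^k\|^2.\tag{5.1}$$

Since $\sum\|d^k\|^2<\infty$, Lemma 2.3 shows that $\{x^k\}$ is bounded. Its cluster points lie in $U$ by lower semicontinuity, so it converges to some $x^*\in U$. The optimality claims follow from Theorem 4.4(iii) and Lemma 2.1.

Now take $y=x^*$ in (5.1). The nonincreasing sequence $g_k(x^*)$ is summable, which proves (i). If $c_0\le1/2$, the last two terms of (5.1) are nonpositive, which proves (ii). □

## 6. Optimality among deterministic stepsize rules

Let $\mathcal F_\nu$ be the set of differentiable $f:\mathbb R\to\mathbb R$ with

$$|f'(x)-f'(y)|\le|x-y|^\nu\quad\text{for all }x,y,\qquad f(0)-\inf f\le1.$$

Take $G_1=\dots=G_m=f$, $H_j=0$ and $x^0=0$, so that the residual is $|f'(x)|$. A *deterministic stepsize rule* generates

$$x^{k+1}=x^k-s_kf'(x^k),$$

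where $s_k\ge0$ is any function of $(x^i,f'(x^i))_{i\le k}$ and of the target accuracy $\varepsilon$. The rule is not told $\nu$. On these problems AMPG$\ell$, the method of [8] and Algorithm 3.1 are all such rules.

Let $N_\nu(\varepsilon)$ be the supremum over $\mathcal F_\nu$ of the first $k$ with $|f'(x^k)|\le\varepsilon$. The *exponent profile* of the rule is

$$A(\nu)=\limsup_{\varepsilon\downarrow0}\frac{\ln N_\nu(\varepsilon)}{\ln(1/\varepsilon)}.$$

By Theorem 4.3, the profile of Algorithm 3.1 is at most $a_b$.

Fix a rule and $\varepsilon\le1/8$, and put $g=2\varepsilon$. Let $0=y_0\le y_1\le\cdots$ be the points generated when every derivative is reported as $-g$. In this section, $h_k=y_{k+1}-y_k$ and

$$S_\nu(l)=\sum_{k<l,\ h_k\le1}\big(gh_k-\tfrac14h_k^{1+\nu}\big).$$

**Lemma 6.1.** *If $N_\nu(\varepsilon)<\infty$, then $S_\nu(l)>1/2$ for some $l\le N_\nu(\varepsilon)$.*

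*Proof.* Let $N=N_\nu(\varepsilon)$, and suppose that $S_\nu(l)\le1/2$ for all $l\le N$. Put $Z=(-\infty,0]\cup\{y_0,\dots,y_N\}$ and define

$$f(0)=0,\qquad f'(x)=-g+\operatorname{dist}(x,Z)^\nu .$$

Then $f'$ is $\nu$-Hölder with constant $1$. For $k<N$,

$$f(y_{k+1})-f(y_k)=-gh_k+\frac{h_k^{1+\nu}}{2^\nu(1+\nu)}\ge-gh_k+\tfrac14h_k^{1+\nu}.$$

This is nonnegative when $h_k>1$, so $f(y_l)\ge-S_\nu(l)\ge-1/2$ for $l\le N$.

On each gap, and on $[y_N,\infty)$, we have $f'\ge-g$, and $f'$ is negative only on a set of length at most $2g$. Also $f\ge0$ on $(-\infty,0]$. Hence $\inf f\ge-1/2-2g^2>-1$, and $f\in\mathcal F_\nu$.

On this function the rule visits $y_0,\dots,y_N$, where $|f'|=2\varepsilon$. This contradicts the definition of $N$. □

**Theorem 6.2.** *Suppose that a deterministic stepsize rule has $A(1)\le2$ and $A(\nu)<\infty$ for all $\nu\in(0,1]$. Then there is a design function $b$ with $a_b(\nu)\le A(\nu)$ for all $\nu\in(0,1]$. Consequently, the profile of Algorithm 3.1 with this $b$ is nowhere larger than $A$.*

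*Proof.* Fix a finite set $\mathcal N\subset(0,1]$.

**Part 1: inequalities for $\mu\le\nu$.** For small $\varepsilon$ and $\nu\in\mathcal N$, let $l_\nu\le N_\nu(\varepsilon)$ be the first index with $S_\nu(l_\nu)>1/2$. Put

$$P_\nu=g\sum_{k<l_\nu,\ h_k\le1}h_k,\qquad\text{so that}\qquad\tfrac12<P_\nu\le N_\nu(\varepsilon).$$

If $\mu\le\nu$, then $S_\mu\le S_\nu$, and so $l_\mu\ge l_\nu$. From $S_\mu(l_\mu)>0$ and Jensen's inequality,

$$4P_\mu\ge\sum_{k<l_\nu,\ h_k\le1}h_k^{1+\mu}\ge\frac{(P_\nu/g)^{1+\mu}}{N_\nu(\varepsilon)^\mu}.$$

Choose a sequence $\varepsilon\downarrow0$ along which $\ln P_\nu/\ln(1/\varepsilon)$ converges to some $\beta(\nu)\ge0$ for each $\nu\in\mathcal N$. In the limit, $\beta(\mu)\ge(1+\mu)(1+\beta(\nu))-\mu A(\nu)$. With $\chi=A-1-\beta$, we obtain a solution of the system

$$\beta\ge0,\qquad1+\beta+\chi\le A,\qquad1+\beta(\nu)\le\beta(\mu)+\mu\chi(\nu)\quad(\mu\le\nu)\tag{6.1}$$

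on $\mathcal N$. Taking $\mu=\nu$ shows that every solution has $\chi(\nu)\ge1/\nu$.

**Part 2: inequalities for all pairs.** The solutions of (6.1) form a nonempty compact set. Replace $(\beta,\chi)$ by a solution minimizing $\sum_{\nu\in\mathcal N}(\beta(\nu)+\chi(\nu))$. No coordinate can be lowered, so

$$\beta(\mu)=\max\Big\{0,\ \max_{\nu>\mu}\big[1+\beta(\nu)-\mu\chi(\nu)\big]\Big\},\qquad\chi(\nu)=\max_{\mu\le\nu}\frac{1+\beta(\nu)-\beta(\mu)}\mu,\tag{6.2}$$

where all indices range over $\mathcal N$. The first formula shows that $\beta$ is nonincreasing.

The function $\chi$ is also nonincreasing. Indeed, let $\nu<\nu'$, and let $\mu$ attain the maximum for $\chi(\nu')$. If $\mu\le\nu$, then $\chi(\nu')\le\chi(\nu)$ because $\beta(\nu')\le\beta(\nu)$. If $\nu<\mu\le\nu'$, then $\chi(\nu')\le1/\mu<1/\nu\le\chi(\nu)$.

For neighbouring points $\nu<\nu^+$ of $\mathcal N$, we claim that

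$$\beta(\nu)\le\beta(\nu^+)+(\nu^+-\nu)\chi(\nu).\tag{6.3}$$

This is clear if $\beta(\nu)=0$. Otherwise (6.2) gives $\beta(\nu)=1+\beta(\nu')-\nu\chi(\nu')$ for some $\nu'\ge\nu^+$. By (6.1), this is at most $\beta(\nu^+)+(\nu^+-\nu)\chi(\nu')$, and $\chi(\nu')\le\chi(\nu)$.

Summing (6.3) and using the monotonicity of $\chi$, we get $\beta(\nu)\le\beta(\mu)+(\mu-\nu)\chi(\nu)$ for $\mu>\nu$. Adding $1\le\nu\chi(\nu)$ shows that the last inequality of (6.1) also holds for $\mu>\nu$. Therefore

$$1+\beta(\nu)\le\beta(\mu)+\mu\big(A(\nu)-1-\beta(\nu)\big)\qquad\text{for all }\mu,\nu\in\mathcal N.\tag{6.4}$$

**Part 3: passage to $(0,1]$.** Each inequality (6.4) defines a closed subset of the compact product $\prod_{\nu\in(0,1]}[0,A(\nu)]$. We have shown that any finitely many of these sets intersect. Hence some $b:(0,1]\to[0,\infty)$ satisfies (6.4) for all $\mu,\nu\in(0,1]$. With the formulas of Definition 3.1, this says that $a_b\le A$.

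Finally, take $\nu=1$ in (6.4) and use $A(1)\le2$. The choice $\mu=1$ gives $b(1)=0$, and a general $\mu$ then gives $b(\mu)\ge1-\mu$. So $b$ is a design function. □

**Corollary 6.3.** *Let $A$ be the profile of a rule as in Theorem 6.2, and let $\omega_i=1+\frac12+\dots+\frac1i$.*

*(i) $A(\nu)\ge2-\nu+1/\nu>1+1/\nu$ for every $\nu<1$.*

*(ii) $\displaystyle\limsup_{\nu\downarrow0}\frac{A(\nu)-1/\nu}{\ln(1/\nu)}\ge1$. Equality holds for Algorithm 3.1 with $b(\mu)=\ln(1/\mu)$.*

*(iii) If $A(1/l)\le l+\omega_l$ for $l=1,\dots,i-1$, then $A(1/i)\ge i+\omega_i$. Algorithm 3.1 with $b(\mu)=\max_{l\ge1}(\omega_l-l\mu)$ has $A(1/i)=i+\omega_i$ for every $i\ge1$.*

*Proof.* Take $b$ from Theorem 6.2.

(i) Use $b(\nu)\ge1-\nu$ and $\chi_b(\nu)\ge1/\nu$.

(ii) Suppose that $A(\nu)\le1/\nu+c\ln(1/\nu)$ for all small $\nu$, where $0<c<1$. For $\nu_l=l^{-2}$ and large $l$, we then have $b(\nu_l)\le2c\ln l$ and $\chi_b(\nu_l)\le l^2+2\ln l$. By (3.1),

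$$b(\nu_{l+1})-b(\nu_l)\ge1-\frac{l^2+2\ln l}{(l+1)^2}=\frac2l-\mathcal O\Big(\frac{\ln l}{l^2}\Big).$$

Thus $b(\nu_l)\ge2\ln l-\mathcal O(1)$, a contradiction. The equality case follows from (3.2).

(iii) We show by induction that $1+b(1/l)\ge\omega_l$ for $l\le i$. This holds for $l=1$. If it holds for some $l<i$, then $\chi_b(1/l)\le l$, and (3.1) gives $b(1/(l+1))\ge b(1/l)+1/(l+1)$. This completes the induction. Since $\chi_b(1/i)\ge i$, we obtain $A(1/i)\ge i+\omega_i$.

Now let $b(\mu)=\max_l(\omega_l-l\mu)$. This is a design function with $b(1/i)=\omega_i-1$. Moreover, $\chi_b(\nu)\le i$ whenever $\omega_i\ge1+b(\nu)$. Hence $a_b$ is finite everywhere and $a_b(1/i)\le i+\omega_i$. The first assertion gives equality. □

**Remark 6.4.** The method of [8] uses $s_k=(\varsigma+\sum_{i\le k}f'(x^i)^2)^{-1/2}$ with $\varsigma>0$, so $h_k=g/\sqrt{\varsigma+(k+1)g^2}$. A term of $S_\nu$ is positive only if $h_k^\nu<4g$, that is, only if $k+1>(4g)^{-2/\nu}-\varsigma g^{-2}$. By Lemma 6.1, this method has $A(\nu)\ge2/\nu$ for $\nu<1$. That exceeds (3.2), because $\ln(1/\nu)<1/\nu-1$.

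## 7. Conclusions

Two deterministic safeguards remove Quacavexity from the rate and stationarity results of [1]. They also extend the rate to problems in which a single unknown weighted sum is bounded below and has a differentiable part with a Hölder gradient. Among deterministic gradient-only stepsize rules with exponent $2$ in the Lipschitz case, the resulting family attains every attainable finite exponent profile.

For $\nu<1$ our guarantee concerns the best residual, and we do not claim that every cluster point is stationary. The lower bound does not cover randomized rules, restarts, or rules that are given the iteration budget in advance. We have not optimized the constants or the logarithmic factors, and the numerical performance of the method remains to be tested.
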